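# The price of not averaging in policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Polyak–Ruppert averaging, the leading error of temporal difference (TD) learning depends on the leverage of the features and not on their conditioning. This paper asks whether a well-chosen stepsize schedule can achieve the same without averaging. For independent on-policy transitions, we show that the smallest asymptotic risk of the last iterate, over all schedules, is the squared length of a curve traced by the mean dynamics. The risk of the average is the squared chord of that curve. With $d$ features, feature condition number $\kappa$ and discount factor $\gamma$, the two worst-case risks differ by the factor $\min\{\kappa,d,(1-\gamma)^{-1/2}\}$, up to $\log^2(2\kappa)$. For fixed $\gamma$, the factor is $\min\{d,\log\kappa\}^{1+\frac2\pi\arcsin\gamma+o(1)}$. Step decay attains the first of these rates with high probability, up to logarithmic factors.

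**Index terms:** policy evaluation, temporal difference learning, last iterate, stepsize schedules, sectorial matrices

## I. Introduction

Many reinforcement learning methods must estimate the value function of a fixed policy from sampled transitions. When the state space is large, the standard tool is TD learning with a linear feature map $\phi$ [2]. Li, Wu, Chi, Ma, Rinaldo and Wei [1] proved that the leading term in the sample complexity of averaged TD is governed by the leverage
$$L=\max_s\phi(s)^\top\Sigma^{-1}\phi(s),$$
where $\Sigma$ is the feature covariance. The leverage does not depend on the basis chosen for the feature space. The bounds for unaveraged TD with which they compare [3], [4] have the larger quantity $\kappa\|\Sigma^{-1}\|$ in its place.

*Two outputs: the average vs. the last iterate.* That comparison is between upper bounds, so it does not show that averaging is responsible for the gain. Indeed, in least squares a geometrically decaying stepsize replaces averaging at a logarithmic cost [6], and in tabular problems the last TD iterate is nearly minimax optimal [7], [8]. We therefore ask:

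> Can some stepsize schedule give the last TD iterate the leverage-based guarantee of the average? If not, how much is lost?

### A. Our main contributions

Write $H=1/(1-\gamma)$, $\lambda=\lambda_{\min}(\Sigma)$ and $p=\min\{\kappa,d,\sqrt H\}$.

- We determine, for each instance, the exact asymptotic risk of the last iterate under the best schedule (Theorem 1). The schedule may depend on the sample size and on the instance, and its steps may be arbitrarily large.
- The worst-case risk of the last iterate exceeds that of the average by the factor $p$, up to $\log^2(2\kappa)$ (Theorem 2). Hence no schedule makes the last iterate minimax optimal, even up to logarithms.
- For fixed $\gamma$, the loss is a power of $\min\{d,\log\kappa\}$ with exponent $1+\frac2\pi\arcsin\gamma$ (Theorem 3). For example, it is $d^{4/3+o(1)}$ when $\gamma=1/2$ and $\kappa$ is unrestricted.
- Step decay attains the loss $p$ with high probability, up to logarithms and after an explicit burn-in (Theorem 4).

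| paper | output | sample complexity | error control |
|---|---|---|---|
| [3], [4], as translated in [1] | last iterate | $\kappa H^4/(\lambda\varepsilon^2)$ | mean square |
| [5], combined with Lemma 1 | last iterate | $\kappa H^3/(\lambda\varepsilon^2)$ | mean square |
| [1] | average | $LH^4/\varepsilon^2$ | high probability |
| [9], [10], combined with Lemma 1 | average | $LH^3/\varepsilon^2$ | mean square, $\varepsilon\to0$ |
| **Theorem 4** | last iterate, step decay | $pLH^3/\varepsilon^2$ | high probability |
| **Theorem 2** | last iterate, any schedule | $\Omega(pLH^3/\varepsilon^2)$ | mean square, $\varepsilon\to0$ |

**Table I.** Worst-case leading terms for accuracy $\varepsilon$ in the $\Sigma$-norm, without logarithms. Note that $p\le\kappa$ and $L\le1/\lambda$.

### B. Other related works

*Averaged TD learning.* Finite-sample guarantees include [1], [11], [12]. Kobeissi and Berthier [13] obtained a $1/T$ rate free of $\lambda$, using resolvent estimates for the TD matrix. These guarantees concern the averaged iterate.

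*Schedules for least squares.* Ge et al. [6] analyzed step decay, Pan, Ye and Zhang [14] adapted the schedule to the Hessian spectrum, and Colomban, Bach and Schaipp [15] computed exact asymptotic risks of common schedules. In these works the mean dynamics is symmetric.

*Path lengths and sectorial operators.* Gupta, Balakrishnan and Ramdas [16] showed that the squared length-to-chord ratio of quadratic gradient flows has worst-case order $\min\{d,\log\kappa\}$. Theorem 3 is a nonsymmetric counterpart of their result. Its upper bound uses Stein's interpolation method [18]. Its lower bound couples a geometrically graded diagonal matrix with a Toeplitz matrix, an idea from McIntosh's counterexample to the abstract Kato square root problem [17].

### C. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^*\Sigma x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout,
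$$h=1-\gamma,\qquad \omega=\arcsin\gamma,\qquad N=\min\{d,\log(2\kappa)\}.$$

## II. Problem formulation

### A. Model and settings

We use the on-policy model of [1]. An *instance* consists of a finite irreducible Markov chain $P$ with stationary distribution $\mu$, a reward $r(s)\in[0,1]$, a discount $\gamma\in(0,1)$, and features $\phi(s)\in\mathbb R^d$. The pairs $(s_t,s_t')$ are independent, with $s_t\sim\mu$ and $s_t'\sim P(\cdot\mid s_t)$.

For a generic pair, put $\phi=\phi(s)$ and $\psi=\phi(s)-\gamma\phi(s')$, and define
$$\Sigma=\mathbb E[\phi\phi^\top],\qquad A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[r\phi],\qquad\theta^\star=A^{-1}b.$$
The noise at the fixed point $\theta^\star$ is described by
$$\zeta=r-\psi^\top\theta^\star,\qquad\Gamma=\mathbb E[\zeta^2\phi\phi^\top],\qquad\sigma^2=\operatorname{tr}(\Sigma^{-1}\Gamma).$$

**Assumption 1.** We have $\max_s\|\phi(s)\|\le1$ and $\Sigma\succ0$. To exclude degenerate cases, we also assume $d\ge2$, $\theta^\star\ne0$ and $\Gamma\ne0$.

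### B. TD learning with and without averaging

Starting from $\theta_0=0$, TD learning iterates
$$\theta_{t+1}=\theta_t+\eta_t(r_t-\psi_t^\top\theta_t)\phi_t .$$
With suitable polynomially decaying stepsizes, the averaged iterate has asymptotic covariance $A^{-1}\Gamma A^{-\top}$ [9], [10]. By Lemma 1 in Appendix A, its asymptotic risk satisfies
$$\mathcal R_{\rm avg}:=\|\Sigma^{1/2}A^{-1}\Gamma^{1/2}\|_F^2\le H^2\sigma^2\le6LH^3.\tag{1}$$
The order $LH^3$ is attained already for $d=2$ and $\kappa=1$ (Appendix B).

For the last iterate, we optimize over all deterministic schedules:
$$\mathcal R_{\rm last}:=\limsup_{T\to\infty}\ T\inf_{\eta_0,\dots,\eta_{T-1}\ge0}\mathbb E\|\theta_T-\theta^\star\|_\Sigma^2.\tag{2}$$
The *price of not averaging* is
$$\mathsf P(d,\kappa,\gamma):=\sup\frac{\mathcal R_{\rm last}}{LH^3},$$
where the supremum is over instances with discount $\gamma$, at most $d$ features, and $\operatorname{cond}(\Sigma)\le\kappa$.

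## III. On-policy evaluation with the last iterate

### A. The risk of the best schedule

Define $g(u)=\|\Sigma^{1/2}e^{-uA}\Gamma^{1/2}\|_F$ for $u\ge0$.

**Theorem 1.** *For every instance, the limit in (2) exists, and*
$$\mathcal R_{\rm last}=\Big(\int_0^\infty g(u)\,du\Big)^2 .$$

The curve $u\mapsto\Sigma^{1/2}e^{-uA}A^{-1}\Gamma^{1/2}$ has speed $g$ and ends at zero. Thus $\mathcal R_{\rm last}$ is its squared length, while $\mathcal R_{\rm avg}$ is the squared distance between its endpoints.

### B. Worst-case upper and lower bounds

**Theorem 2.** *For all $d\ge2$, $\kappa\ge1$ and $\gamma\in(0,1)$,*
$$p\ \lesssim\ \mathsf P(d,\kappa,\gamma)\ \lesssim\ p\log^2\frac{2\kappa}{p}.$$
*In particular, $\mathsf P\asymp\kappa$ whenever $\kappa\le\min\{d,\sqrt H\}$.*

When $\gamma$ is fixed, $p$ is bounded and the logarithm carries all the growth. The next result finds its exponent.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$, and let $\nu=1+\frac2\pi\arcsin\gamma$. There are $c,C>0$, depending only on $(\gamma,\epsilon)$, such that for all $d\ge2$ and $\kappa\ge1$,*
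$$cN^{\nu-\epsilon}\le\mathsf P(d,\kappa,\gamma)\le CN^{\nu+\epsilon}.$$

Both lower bounds hold with any prescribed leverage $L\ge2d$. Since $\nu\to2$ as $\gamma\to1$, the power of the logarithm in Theorem 2 cannot be lowered.

*Remark 1.* The polynomial loss in Theorem 2 needs both function approximation and irreversibility. Section V also proves $\mathcal R_{\rm last}\lesssim H^3/\lambda$, and one-hot features have $L=1/\lambda$. For reversible chains $A$ is symmetric, and (8) gives $\mathcal R_{\rm last}\lesssim LH^3\log(2\kappa H)$.

*Proof sketch and technical novelty.* A schedule decides how many samples to spend on each part of the curve, and the best allocation gives Theorem 1. The upper bounds rest on a smoothing estimate for $e^{-uA}\Sigma^{1/2}$ that does not require $A$ and $\Sigma$ to commute. For the lower bound in Theorem 2, noise enters through one rapidly updated feature. The skew part of $A$ then moves it into slowly updated features before it can decay.

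### C. Sample complexity of step decay

**Theorem 4.** *Let $n$ be even, $J=1+\lceil\log_2n\rceil$, $T=Jn$, and $\eta_t=2^{-\lfloor t/n\rfloor}\eta$. Suppose that $0<\delta<1$ and*
$$0<\eta\le\frac1{200\kappa^2H^3\log(4T/\delta)},\qquad n\ge\frac{8H\log T}{\eta\lambda}.$$
*Then, with probability at least $1-\delta$,*
$$\|\theta_T-\theta^\star\|_\Sigma^2\lesssim\frac{pLH^3\log^2T\,\log(4/\delta)}{T}.$$

**Corollary 1.** *The last iterate reaches accuracy $\varepsilon$ with high probability using*
$$\widetilde O\Big(\frac{pLH^3}{\varepsilon^2}+\frac{\kappa^2H^4}{\lambda}\Big)\ \text{samples}.$$

*Comparisons to prior literature.* The closest last-iterate result is [5]. In the $\Sigma$-norm, its leading term is $\kappa H^2\operatorname{tr}(\Gamma)\log^2T/(\lambda T)$, in expectation. After inserting $\operatorname{tr}\Gamma\le6H$, Theorem 4 improves $\kappa/\lambda$ to $pL$ and holds with high probability, at the cost of a longer burn-in. Our burn-in has the order listed in Table I of [1] for averaged TD.

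## IV. Proof of Theorem 1 (the best schedule)

This section and the next two use Lemmas 1 and 2 of Appendix A.

*Step 1: a recursive relation.* Put
$$\Delta_t=\theta_t-\theta^\star,\qquad\Pi_t=\prod_{k=t}^{T-1}(I-\eta_kA),\qquad u_t=\sum_{k=t}^{T-1}\eta_k .$$
The vectors $\xi_t=(r_t-\psi_t^\top\theta_t)\phi_t+A\Delta_t$ are martingale differences. Their conditional covariance is $\Gamma(\theta_t)$, where $\Gamma(\theta)=\operatorname{Cov}[(r-\psi^\top\theta)\phi]$ and $\Gamma(\theta^\star)=\Gamma$. For any $t_0$,
$$\Delta_T=\Pi_{t_0}\Delta_{t_0}+\sum_{t=t_0}^{T-1}\eta_t\Pi_{t+1}\xi_t,\tag{3}$$
and hence
$$\mathbb E\|\Delta_T\|_\Sigma^2=\mathbb E\|\Pi_{t_0}\Delta_{t_0}\|_\Sigma^2+\sum_{t=t_0}^{T-1}\eta_t^2\operatorname{tr}\big(\Sigma\,\Pi_{t+1}\,\mathbb E[\Gamma(\theta_t)]\,\Pi_{t+1}^\top\big).\tag{4}$$

Each function $\theta\mapsto x^\top\Gamma(\theta)x$ is convex, so $\mathbb E\,\Gamma(\theta_t)\succeq\Gamma(\mathbb E\theta_t)$.

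The nonnegative quadratic $\operatorname{tr}\Gamma(\theta)$ attains its minimum $v_0$, and we claim that $v_0>0$. Otherwise $(r-\psi^\top\theta)\phi$ is a constant vector for some $\theta$. This vector is a multiple of every $\phi(s)$, so it vanishes because $d\ge2$. Then $\theta=\theta^\star$ and $\Gamma=0$, which is excluded.

*Step 2: a good schedule ends with small steps.* Take any sequence of horizons $T\to\infty$ and schedules along which $T\,\mathbb E\|\Delta_T\|_\Sigma^2$ is bounded. Fix $U>0$, and let $\mathcal W=\{0\le t<T:u_{t+1}\le U\}$.

Suppose that $t\in\mathcal W$ and that $\eta_k\le1/4$ for all $k>t$. Since $\|A\|\le2$, we have $\|\Pi_{t+1}^{-1}\|\le e^{4U}$. The $t$-th summand in (4), with $t_0=0$, is therefore at least $\eta_t^2\lambda v_0e^{-8U}$. This forces $\eta_t=O(T^{-1/2})$, and in particular $\eta_t\le1/4$ for large $T$. By backward induction, uniformly over $t\in\mathcal W$,
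$$\eta_t=O(T^{-1/2}),\qquad\Pi_{t+1}=e^{-u_{t+1}A}+o(1),\qquad\mathbb E\Delta_t=\Pi_t^{-1}\mathbb E\Delta_T=o(1).$$

*Step 3: the lower bound.* Since $\Delta_0=-\theta^\star\ne0$, the last relation shows that $0\notin\mathcal W$ for large $T$. Hence $\sum_{t\in\mathcal W}\eta_t\to U$. The same relation gives $\Gamma(\mathbb E\theta_t)=\Gamma+o(1)$ on $\mathcal W$.

The function $g$ is positive and continuous. By (4) and the Cauchy–Schwarz inequality,
$$T\,\mathbb E\|\Delta_T\|_\Sigma^2\ge(1-o(1))\,T\sum_{t\in\mathcal W}\eta_t^2g(u_{t+1})^2\ge(1-o(1))\Big(\sum_{t\in\mathcal W}\eta_tg(u_{t+1})\Big)^2 .$$
The last sum is a Riemann sum converging to $\int_0^Ug$. Letting $U\to\infty$ proves the lower bound for the limit inferior.

*Step 4: a matching schedule.* For $\eta_t\le1/4$, expanding the square and using Lemma 1 gives
$$\mathbb E\|\Delta_{t+1}\|^2\le(1-h\lambda\eta_t)\,\mathbb E\|\Delta_t\|^2+12H\eta_t^2.\tag{5}$$
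Fix $\epsilon\in(0,1)$ and $U>0$. Before time $t_0=\lceil\epsilon T\rceil$, use $\eta_t=2/(h\lambda t+8)$. Induction in (5) gives $\mathbb E\|\Delta_{t_0}\|^2\le C_1/t_0$, where $C_1$ depends only on the instance.

For $t\ge t_0$, choose the steps so that
$$\int_0^{u_t}g=\frac{T-t}{T-t_0}\int_0^Ug .$$
Then $\eta_t=O(1/T)$, and $\eta_tg(u_{t+1})=(1+o(1))\int_0^Ug\,/(T-t_0)$ uniformly in $t\ge t_0$. By (5), $\mathbb E\|\Delta_t\|^2=O(1/T)$ at these times, so $\mathbb E\,\Gamma(\theta_t)=\Gamma+o(1)$. Now (4) yields
$$\mathcal R_{\rm last}\le\frac{C_1}{\epsilon}\|e^{-UA}\|^2+\frac1{1-\epsilon}\Big(\int_0^Ug\Big)^2 .$$
Let $U\to\infty$ and then $\epsilon\to0$. ∎

## V. Proof of the upper bounds in Theorems 2 and 3

The arguments use $d$ and $\kappa$ only as upper bounds on the dimension and the condition number.

### A. Theorem 2

Write $v=h\lambda U$. The Cauchy–Schwarz inequality and (13) give
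$$\Big(\int_U^{2U}g\Big)^2\le\frac{UH}2\|e^{-UA}\Gamma^{1/2}\|_F^2\le\frac{UH\sigma^2}2\|e^{-UA}\Sigma^{1/2}\|^2.\tag{6}$$
By $\|\Sigma\|\le\kappa\lambda$ and (12), this is at most $H^2\sigma^2\min\{\kappa v,\ pe^{-v/2}\}$.

Take square roots and sum over $v=2^j$, $j\in\mathbb Z$. The ranges $v\le p/\kappa$ and $v>1$ each contribute $O(H\sigma\sqrt p)$. There remain $O(\log(2\kappa/p))$ terms, each at most $H\sigma\sqrt p$. Theorem 1 and $\sigma^2\le6LH$ finish the proof. ∎

The middle expression in (6) is also at most $3H^3ve^{-2v}/\lambda$, because $\operatorname{tr}\Gamma\le6H$. The same summation gives the bound $\mathcal R_{\rm last}\lesssim H^3/\lambda$ of Remark 1.

### B. Theorem 3

For a sectorial matrix $B$, as defined in Appendix A, put
$$\ell(B)=\int_0^\infty\|\Sigma^{1/2}e^{-uB}\Gamma^{1/2}\|_F\,du.$$
We bound $\ell$ by a multiple of $N$ in general and by a multiple of $\sqrt N$ for Hermitian matrices, and then interpolate.

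*Step 1: sectorial matrices.* Let $B$ be $(a,\alpha)$-sectorial. Summing (13) over an orthonormal basis shows that $\int_0^\infty\|\Sigma^{1/2}e^{-uB}\|^2du\le d/(2a)$. By (12), the same integral is at most
$$\int_0^\infty\min\Big\{\kappa\lambda,\ \frac{2\sec\alpha}{au}e^{-a\lambda u/2}\Big\}du\lesssim\frac{\sec\alpha}{a}\log(2\kappa).$$
Both bounds also hold for $B^*$. The Cauchy–Schwarz inequality then gives
$$\ell(B)\le\sigma\int_0^\infty\|\Sigma^{1/2}e^{-uB/2}\|\,\|e^{-uB/2}\Sigma^{1/2}\|\,du\lesssim\frac{\sigma N\sec\alpha}{a}.\tag{7}$$

*Step 2: Hermitian matrices.* This step is the bound of [16], in the form we need. Let $a\Sigma\preceq B\preceq a'\Sigma$, and let $\varrho_i$ be the eigenvalues of $B$. Diagonalizing $B$ gives weights $w_i\ge0$ such that
$$\|\Sigma^{1/2}e^{-uB}\Gamma^{1/2}\|_F^2\le\frac1a\sum_iw_i\varrho_i^2e^{-2u\varrho_i},\qquad\sum_iw_i=\operatorname{tr}(B^{-1}\Gamma)\le\frac{\sigma^2}a .$$
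Bound one factor $\varrho_ie^{-u\varrho_i}$ by $q(u)=\max_j\varrho_je^{-u\varrho_j}$. Cauchy–Schwarz then yields $\ell(B)^2\le(\sigma/a)^2\int_0^\infty q$.

Clearly $\int q\le d$. Splitting the integral at $1/\varrho_{\max}$ and $1/\varrho_{\min}$, and using $q(u)\le1/u$ in between, gives $\int q\le1+\log\operatorname{cond}(B)$. Thus
$$\ell(B)^2\le\frac{\sigma^2}{a^2}\min\Big\{d,\ 1+\log\frac{\kappa a'}a\Big\}.\tag{8}$$

*Step 3: interpolation.* Let $R=(A+A^\top)/2$. By Lemma 1, $A=R^{1/2}(I+\mathrm iY)R^{1/2}$, where $Y$ is Hermitian and $\|Y\|\le\tan\omega$. Setting $\Theta=\arctan Y$ and $X=(I+Y^2)^{1/4}R^{1/2}$ gives the standard sectorial decomposition
$$A=X^*e^{\mathrm i\Theta}X,\qquad\|\Theta\|\le\omega,\qquad h\Sigma\preceq X^*X\preceq2\sec\omega\,\Sigma .$$

Fix $\alpha\in(\omega,\pi/2)$, and define $A(z)=X^*e^{z\Theta}X$ on the strip $0\le\operatorname{Im}z\le\alpha/\omega$. With $t=\operatorname{Re}z$, the matrix $A(z)$ is $(he^{-\omega|t|}\cos\alpha,\ \alpha)$-sectorial. On the real axis it is Hermitian, and lies between $e^{-\omega|t|}X^*X$ and $e^{\omega|t|}X^*X$. Below, $C$ depends only on $(\gamma,\alpha)$. From (7) and (8),
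$$\ell(A(z))\le C\sigma Ne^{\omega|t|}\ \text{ on the strip},\qquad\ell(A(t))\le C\sigma\sqrt N\,e^{2\omega|t|}\ \text{ for real }t.$$

Let $Z(u)=\Sigma^{1/2}e^{-uA}\Gamma^{1/2}/g(u)$, so that $\|Z(u)\|_F=1$. For $U<\infty$, the entire function
$$F(z)=e^{-z^2}\int_0^U\operatorname{tr}\big(Z(u)^\top\Sigma^{1/2}e^{-uA(z)}\Gamma^{1/2}\big)\,du$$
is bounded by $C\sigma N$ on the strip and by $C\sigma\sqrt N$ on the real axis. Hadamard's three-lines theorem gives
$$e\int_0^Ug=F(\mathrm i)\le C\sigma N^{(1+\omega/\alpha)/2}.$$
Letting $U\to\infty$ shows that $\mathsf P\le CN^{1+\omega/\alpha}$. It remains to take $\alpha$ close to $\pi/2$. ∎

## VI. Proof of Theorem 4 (step decay)

*Step 1: deterministic estimates.* Let $G_t=\eta_t\Sigma^{1/2}\Pi_{t+1}\Sigma^{1/2}$. We claim that, for every $y$ and $t$,
$$\sum_{t<T}\|G_ty\|^2\le\frac{4pH^2J}n\|y\|^2,\qquad\|G_t\|\le\frac{8pH}n.\tag{9}$$

Consider an epoch with stepsize $\eta'$, and let $R$ be the product of the factors $I-\eta_kA$ over all later epochs. All these factors are commuting contractions. Telescoping (11) bounds the contribution of this epoch to the sum by $\eta'H\|R\Sigma^{1/2}y\|^2$.

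Unless the epoch is the last, $R$ contains $(I-\eta'A/2)^n$. Then (12) gives $\|R\Sigma^{1/2}\|^2\le4pH/(n\eta')$. Splitting that power into two halves and applying (12) on each side gives the bound on $\|G_t\|$. In the last epoch, both estimates follow from $\eta'\le1/n$ and $\|\Sigma\|\le1$.

*Step 2: a crude bound.* We use the truncation and induction device of [1]. Write
$$Y_k=\Delta_k-\mathbb E\Delta_k=\sum_{t<k}\eta_t\Pi_{t+1:k}\,\xi_t,\qquad\Pi_{t+1:k}=\prod_{t<i<k}(I-\eta_iA),$$
and let $\mathcal G_t=\{\|Y_t\|_\Sigma\le1\}$. Since $\|\mathbb E\Delta_t\|_\Sigma\le\sqrt\kappa H$, on $\mathcal G_t$ we have $\|\theta_t\|_\Sigma\le3\sqrt\kappa H$. On this event, the conditional second moment of $\xi_t$ is at most $49\kappa H^2$, and $\|\xi_t\|\le14H\sqrt{\kappa/\lambda}$. Moreover, (11) gives
$$\sum_{t<k}\eta_t\|\Pi_{t+1:k}\|^2\le\sum_{t<k}\eta_t\prod_{t<i<k}(1-h\lambda\eta_i)\le H/\lambda .$$

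Replace $\xi_t$ by $\xi_t\mathbf 1_{\mathcal G_t}$ in the sum for $\Sigma^{1/2}Y_k$, and apply (14) with $W=49\eta\kappa^2H^3$ and $D=14\eta\kappa H$. By the condition on $\eta$ and a union bound, all $T$ truncated sums have norm at most one with probability at least $1-\delta/2$. On that event, induction on $k$ shows that every $\mathcal G_k$ holds.

*Step 3: a refined bound.* The hypotheses give $T\ge\kappa H$ and $h\lambda\eta n\ge8\log T$. Hence $\|\mathbb E\Delta_t\|_\Sigma\le1$ for $t\ge n$, and so $\|\Delta_t\|_\Sigma\le2$ on $\mathcal G_t$. Use (3) with $t_0=n$. On $\mathcal G_n$, its first term has $\Sigma$-norm at most $2\sqrt\kappa\,e^{-h\lambda\eta n/4}\le2/T$.

After multiplication by $\Sigma^{1/2}$, the $t$-th summand in (3) is the conditionally centered version of
$$(\zeta_t-\psi_t^\top\Delta_t)\,G_t\Sigma^{-1/2}\phi_t .$$
Truncate it by $\mathbf 1_{\mathcal G_t}$. Apply the first bound in (9) to the part containing $\zeta_t$, and the second bound, with (10), to the rest. The total conditional variance is at most
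$$W=\frac{8pH^2J\sigma^2}n+32LT\Big(\frac{8pH}n\Big)^2\lesssim\frac{pLH^3J}n .$$
On $\mathcal G_t$ we have $|\zeta_t-\psi_t^\top\Delta_t|\le7\sqrt LH$, so each summand has norm at most $D\lesssim pLH^2/n$.

Now apply (14) with failure probability $\delta/2$. Since $L\le1/\lambda$, we have $n\ge pLH\log(4/\delta)$. Both terms of (14) are therefore of order at most $\sqrt{pLH^3J\log(4/\delta)/n}$. Finally, $J/n=J^2/T\lesssim\log^2T/T$. ∎

## VII. Discussion

The leverage-based guarantee for averaged TD cannot be recovered by tuning stepsizes. The worst-case loss grows linearly in the condition number until it reaches $\min\{d,\sqrt H\}$, and only polylogarithmically after that.

Our lower bounds concern the mean squared error as $T\to\infty$, under deterministic scalar stepsizes and independent transitions. They do not cover data-dependent or matrix-valued stepsizes. The hard instances also allow the true value function to lie outside the feature span. We do not know the price under realizability, or along a single trajectory.

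## Appendix A. Preliminary facts

For $a>0$ and $0\le\alpha<\pi/2$, call $B\in\mathbb C^{d\times d}$ *$(a,\alpha)$-sectorial* if
$$\operatorname{Re}x^*Bx\ge a\|x\|_\Sigma^2\quad\text{and}\quad|\arg x^*Bx|\le\alpha\qquad\text{for all }x\ne0 .$$
The first lemma collects standard facts; compare [1] and [11].

**Lemma 1.** *The matrix $A$ is $(h,\omega)$-sectorial, and $\sec\omega\le\sqrt H$. Moreover, $\|A\|\le2$, $\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|\le H$ and $\|\theta^\star\|_\Sigma\le H$. For real $x$,*
$$\|Ax\|^2\le\mathbb E(\psi^\top x)^2\le2x^\top Ax\le4\|x\|_\Sigma^2,\tag{10}$$
*so $\|I-2\eta A\|\le1$ for $0\le\eta\le1/2$. Finally, $\operatorname{tr}\Gamma\le\mathbb E\zeta^2\le6H$ and $\sigma^2\le6LH$.*

*Proof.* Both $s$ and $s'$ have law $\mu$, so Cauchy–Schwarz gives $\|I-\Sigma^{-1/2}A\Sigma^{-1/2}\|\le\gamma$ and $\|\Sigma^{-1/2}b\|\le1$. Thus $x^*Ax/\|x\|_\Sigma^2$ lies in the disk of radius $\gamma$ about $1$, and the claims preceding (10) follow. Inequality (10) follows from $\|\phi\|\le1$ and the identity $\mathbb E[\psi\psi^\top]=A+A^\top-(1-\gamma^2)\Sigma$. Applying it to $\theta^\star$ gives $\mathbb E\zeta^2\le2+4b^\top\theta^\star\le6H$. ∎

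**Lemma 2.** *Let $B$ be $(a,\alpha)$-sectorial, let $\eta>0$ satisfy $\|I-2\eta B\|\le1$, and put $Q=I-\eta B$. Then*
$$\|Qx\|^2\le\|x\|^2-\eta a\|x\|_\Sigma^2.\tag{11}$$
*For $n\ge1$ and $u=n\eta$,*
$$\max\big\{\|Q^n\Sigma^{1/2}\|^2,\ \|\Sigma^{1/2}Q^n\|^2\big\}\le\frac{2\min\{\kappa,d,\sec\alpha\}}{au}\,e^{-a\lambda u/2}.\tag{12}$$
*For every $u>0$, (12) also holds with $e^{-uB}$ in place of $Q^n$. In addition,*
$$\int_U^\infty\|e^{-uB}x\|_\Sigma^2\,du\le\frac{\|e^{-UB}x\|^2}{2a}.\tag{13}$$

*Proof.* The hypotheses are invariant under taking adjoints, so it suffices to bound one of the two norms in (12). The condition on $\eta$ says that $\eta\|Bx\|^2\le\operatorname{Re}x^*Bx$. This gives (11), and hence $\|Q\|^2\le e^{-a\lambda\eta}$.

*The bound with $\kappa$.* We have $\|\Sigma^{1/2}Q^n\|^2\le\kappa\lambda e^{-a\lambda u}$, and $\lambda e^{-a\lambda u/2}\le1/(au)$.

*The bound with $d$.* Telescoping (11) over an orthonormal basis gives $\eta a\sum_{k<n}\|\Sigma^{1/2}Q^k\|_F^2\le d$. The $k$-th term is at least $e^{a\lambda\eta(n-k)}\|\Sigma^{1/2}Q^n\|_F^2$. By Jensen's inequality, these exponentials sum to at least $ne^{a\lambda u/2}$.

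*The bound with $\sec\alpha$.* Every $z$ in the numerical range of $B$ satisfies $\eta|z|^2\le\operatorname{Re}z$. Hence $|1-\eta z|^2\le e^{-\eta|z|\cos\alpha}$, and $|z(1-\eta z)^n|\le2\sec\alpha/(eu)$. The Crouzeix–Palencia theorem [19] states that, for any polynomial $f$, $\|f(B)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range. Thus $\|BQ^n\|\le2\sec\alpha/u$. For a unit vector $x$, we conclude that
$$a\|Q^nx\|_\Sigma^2\le\|Q^nx\|\,\|BQ^nx\|\le\frac{2\sec\alpha}u\,e^{-a\lambda u/2}.$$

For the exponential, take $\eta=u/n$ and let $n\to\infty$. Inequality (13) follows by differentiating $\|e^{-uB}x\|^2$. ∎

We also use the Bernstein form of [20, Theorem 3.4]. Suppose that martingale differences $X_t\in\mathbb R^d$ satisfy $\|X_t\|\le D$, and that their conditional second moments sum to at most $W$ almost surely. Then, with probability at least $1-\delta$,
$$\Big\|\sum_tX_t\Big\|\le\sqrt{2W\log(2/\delta)}+D\log(2/\delta).\tag{14}$$

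## Appendix B. Proof of the lower bounds in Theorems 2 and 3

### A. Construction of instances

For real $n\times n$ matrices $M$ and $S\succ0$, and a unit vector $x$, define
$$\mathcal L=\int_0^\infty\big\|S^{1/2}e^{-uS^{1/2}MS^{1/2}}S^{1/2}x\big\|\,du .$$

**Lemma 3.** *Suppose that $0<\beta\le h/2$, $\|I-M\|<\gamma(1-\beta)$ and $L\ge2(n+1)$. There is an instance with $n+1$ features, leverage $L$ and $\operatorname{cond}(\Sigma)=\operatorname{cond}(S)$ such that*
$$\mathcal R_{\rm last}\ge\frac{\beta LH^2}{20}\,\mathcal L^2,\qquad\mathcal R_{\rm avg}\ge\frac{\beta LH^2}{20}\,\|M^{-1}x\|^2 .$$

*Proof.* Put $K=(I-M)/\gamma$ and $G=I-\beta xx^\top$, so that $\|G^{-1/2}KG^{-1/2}\|<1$. Orthogonal matrices of finite order are dense in the orthogonal group, whose convex hull is the unit ball of the operator norm. Their convex hull therefore contains the open ball. Write
$$G^{-1/2}KG^{-1/2}=\sum_jw_jO_j$$
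as a finite convex combination with positive weights, where $O_j$ is orthogonal of order $n_j$.

Let $\rho=2\beta/L\le1/4$. We use two groups of states, with whitened features $f\in\mathbb R\oplus\mathbb R^n$.

- *Ordinary states* are labelled $(j,k,i,\pm)$, with $k\in\mathbb Z/n_j\mathbb Z$ and $1\le i\le n$. Such a state has mass $(1-\rho)w_j/(2nn_j)$ and reward $1$, and it moves deterministically by $k\mapsto k+1$. With $v=\pm\sqrt n\,(O_j^\top)^ke_i$, its feature is $f=(1-\rho)^{-1/2}(\sqrt{1-\beta},\,G^{1/2}v)$.
- *Four rare states* have mass $\rho/4$ each, reward $0$, and features $f=\sqrt{L/2}\,(\pm1,\pm x)$. From a rare state, the chain moves to a uniformly chosen rare state.

These masses are stationary, and $\max_s\|f(s)\|^2=L$. Given $j$, the vector $v$ has mean zero and covariance $I$, and its successor is $O_j^\top v$. Consequently,
$$\mathbb E[ff^\top]=I,\qquad\mathbb E[f(s)f(s')^\top]=\operatorname{diag}(1-\beta,K),\qquad\mathbb E[rf]=\big(\sqrt{(1-\rho)(1-\beta)},\,0\big).$$

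Set $\Sigma=\operatorname{diag}(\|S\|,S)/(L\|S\|)$ and $\phi=\Sigma^{1/2}f$. Then $\|\phi\|\le1$, and
$$\Sigma^{-1/2}A\Sigma^{-1/2}=\operatorname{diag}(h+\gamma\beta,\ M),\qquad\Sigma^{1/2}\theta^\star=(\vartheta,0)\ \text{ with }\ \vartheta\ge H/3 .$$
At each rare state, $\mathbb E[\zeta^2\mid s]=(1+\gamma^2)\vartheta^2L/2\ge LH^2/18$. Therefore
$$\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\succeq\frac{\beta LH^2}{18}\operatorname{diag}(1,xx^\top).$$
Since $\mathcal L$ is unchanged when $S$ is rescaled, this gives the stated bounds for $(\int g)^2$ and $\mathcal R_{\rm avg}$, with $18$ in place of $20$.

To make the chain irreducible, replace $P$ by $(1-\tau)P+\tau\mathbf 1\mu^\top$. This preserves $\mu$, $\Sigma$ and $L$. For small $\tau>0$, continuity and Fatou's lemma give Assumption 1 and the two bounds with constant $20$. Theorem 1 completes the proof. ∎

### B. Theorem 2

Take $\beta=h/2$. If $H<3$, then $p<\sqrt3$, and Lemma 3 with $n=1$ and $M=S=1$ suffices. Otherwise, define
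$$m+1=\big\lfloor\min\{\kappa,\ d/2,\ \sqrt{H/3}\}\big\rfloor\ge p/4,\qquad n=2m+1,\qquad x=\mathbf 1/\sqrt n,$$
and
$$\Omega=0\oplus\bigoplus_{k=1}^m\begin{pmatrix}0&-k\\k&0\end{pmatrix},\qquad S=I+mxx^\top,\qquad M=3h\big(I+S^{-1/2}\Omega S^{-1/2}\big).$$
Then $n+1\le d$ and $\operatorname{cond}(S)\le\kappa$. The matrix $S^{-1/2}\Omega S^{-1/2}$ is skew-symmetric with norm at most $m$, so
$$\|I-M\|^2\le(1-3h)^2+9h^2m^2\le1-3h<\gamma^2(1-\beta)^2 .$$
Thus Lemma 3 applies.

Let $y(v)=e^{-v(mxx^\top+\Omega)}x$. Since $S^{1/2}MS^{1/2}=3h(S+\Omega)$ and $S\succeq I$,
$$\mathcal L\ge\frac{H\sqrt{m+1}}3\int_0^\pi e^{-v}\|y(v)\|\,dv .$$
We compare $y$ with the undamped motion $y_0(v)=e^{-v\Omega}x$, which has unit norm. By skew-symmetry,
$$\frac d{dv}\|y-y_0\|^2=-2m(x^\top y)(x^\top y-x^\top y_0)\le\frac m2(x^\top y_0)^2 .$$
Here $x^\top y_0(v)=\frac1n(1+2\sum_{k=1}^m\cos kv)$, whose square has integral $\pi/n$ over $[0,\pi]$. On this interval, therefore, $\|y-y_0\|^2\le\pi/4$ and $\|y\|\ge1/9$.

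It follows that $\mathcal L\ge H\sqrt{m+1}/30$, and Lemma 3 gives $\mathcal R_{\rm last}\gtrsim pLH^3$. ∎

For $d=2$ and $\kappa=1$, this construction has $\|M^{-1}x\|\ge H/3$. Lemma 3 then shows that the order in (1) is attained.

### C. Theorem 3

*Step 1: a Toeplitz matrix.* Fix $0<\chi<\omega/\pi$, and let $\mathsf C$ be the $n\times n$ matrix with entries $\mathsf C_{ij}=1/(j-i+\chi)$. We have
$$\frac{\sin\pi\chi}\pi\,\mathsf C_{ij}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\chi(t-\pi)}e^{\mathrm i(j-i)t}\,dt .$$
Hence $M=\frac{\sin2\pi\chi}{2\pi}\mathsf C$ is a compression of multiplication by $\cos(\pi\chi)e^{\mathrm i\chi(t-\pi)}$ on $L^2[0,2\pi]$. Since $|1-\cos(\pi\chi)e^{\mathrm i\varphi}|\le\sin\pi\chi$ for $|\varphi|\le\pi\chi$, we obtain
$$\|I-M\|\le\sin\pi\chi<\gamma .$$
Lemma 3 therefore applies with some $\beta>0$ that depends only on $(\gamma,\chi)$. We take $x=\mathbf 1/\sqrt n$ and $S=\operatorname{diag}(n^{-2j})_{j=1}^n$.

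*Step 2: separating the scales.* For $0\le k\le n$, let $z_k=n^{-2k-1}$ and
$$y^k=(z_kS^{-1}+M)^{-1}x=\int_0^\infty e^{-z_ku}\,S^{1/2}e^{-uS^{1/2}MS^{1/2}}S^{1/2}x\,du .$$
The differences $e^{-z_ku}-e^{-z_{k-1}u}$ are nonnegative and sum to at most one. Hence
$$\mathcal L\ge\sum_{k=1}^n\|y^k-y^{k-1}\|.\tag{15}$$

Let $M_k$ be the leading $k\times k$ block of $M$. The symmetric part of $M$ is at least $hI$, so $\|y^k\|\le H$ and $\|M_k^{-1}\|\le H$. The diagonal entries of $z_kS^{-1}$ are at least $n$ for $j>k$, and at most $1/n$ for $j\le k$. Using $\|M\|\le2$, the last $n-k$ rows and then the first $k$ rows of the equation for $y^k$ give
$$\|y^k_{>k}\|\le\frac{3H}n,\qquad\|y^k_{\le k}-M_k^{-1}x_{\le k}\|\le\frac{7H^2}n .$$
Looking only at coordinate $k$, we conclude that
$$\|y^k-y^{k-1}\|\ge(M_k^{-1}x_{\le k})_k-10H^2/n.\tag{16}$$

*Step 3: solving the leading blocks.* Consider the partial fraction expansion
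$$\prod_{j=1}^k\frac{j-z}{j+\chi-z}=1-\sum_{j=1}^k\frac{a_j}{j+\chi-z}.$$
Setting $z=1,\dots,k$ shows that $\mathsf C_ka=\mathbf 1$. The residue at $z=k+\chi$ gives
$$a_k=\chi\prod_{l=1}^{k-1}\Big(1+\frac\chi l\Big)\ge\chi\prod_{l=1}^{k-1}\Big(1+\frac1l\Big)^\chi=\chi k^\chi .$$
Since $\sin2\pi\chi\le2\pi\chi$, it follows that $(M_k^{-1}x_{\le k})_k\ge k^\chi/\sqrt n$. By (15) and (16),
$$\mathcal L\ge\tfrac12n^{1/2+\chi}-10H^2 .$$

For large $N$, choose $n=\lfloor N/(2\log N)\rfloor$. Then $n+1\le d$ and $\operatorname{cond}(S)=n^{2n-2}\le\kappa$, so Lemma 3 gives
$$\mathsf P(d,\kappa,\gamma)\ge c(\gamma,\chi)\,(N/\log N)^{1+2\chi}.$$
Taking $\chi$ close to $\omega/\pi$ proves the lower bound for large $N$. For bounded $N$, it follows from Theorem 2. ∎
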